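\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The precision needed in the eigenvalue test for copositive tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}\
By a theorem of Song and Qi, a symmetric tensor fails to be copositive exactly when some principal sub-tensor has a negative $H^{++}$-eigenvalue. In this paper, we ask how close to zero the least such eigenvalue can be when the associated form has degree $m$, $n$ variables and integer coefficients of modulus at most $M$. A standard resultant argument bounds its modulus from below by $(CM)^{-n(m-1)^{n-1}}$, where $C=\binom{n+m-1}{m-1}$. For $m\ge6$, $n\ge2$ and $M\ge8$, we construct non-copositive tensors for which this modulus is at most $M^{-(m-5)^{n-1}/8}$. For fixed large $m$ and $n\to\infty$, the base $m-5$ is raised to $m-1-\log4-O(m^{-1/3})$. So the base $m-1$ is optimal up to an additive constant, whereas the classical sum-of-squares example has base $m/2$. The same bases hold for $Z^{++}$-eigenvalues and for negative minima of forms over the simplex. The construction does not cover order three or strictly copositive tensors.
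\end{quote}

\section{\bf Introduction}

Let $\A=(a_{i_1\cdots i_m})$ be a real symmetric tensor of order $m$ and dimension $n$. It determines the form
$$\A x^m=\sum_{i_1,\dots,i_m=1}^n a_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}$$
and the vector $\A x^{m-1}=\frac1m\nabla(\A x^m)$. Every real form of degree $m$ in $n$ variables comes from exactly one such tensor. Following Qi \cite{Q13}, we call $\A$ {\em copositive} if $\A x^m\ge0$ whenever $x\ge0$, and {\em strictly copositive} if this inequality is strict for $x\neq0$.

Eigenvalues of tensors go back to Qi \cite{Q05} and Lim \cite{L}. Kaplan \cite{K} recognized copositive matrices by the positive eigenvectors of their principal submatrices, and Song and Qi carried his test over to all orders.

\begin{thm}[Song and Qi \cite{SQ}]\label{th:SQ}
For a symmetric tensor $\A$, the following are equivalent:
\begin{itemize}
\item[(i)] $\A$ is not copositive;
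\item[(ii)] some principal sub-tensor of $\A$ has an $H^{++}$-eigenvalue $\lambda<0$;
\item[(iii)] some principal sub-tensor of $\A$ has a $Z^{++}$-eigenvalue $\lambda<0$.
\end{itemize}
\end{thm}

Other tests were later given by Chen, Huang and Qi \cite{CHQ} and by Nie, Yang and Zhang \cite{NYZ}. Eigenvalues are computed only approximately, so one would like to strengthen Theorem \ref{th:SQ} by replacing $\lambda<0$ with $\lambda<-\varepsilon$. For forms with bounded integer coefficients some $\varepsilon>0$ will do, and the question is how large it may be.

This is a question about the nonzero minimum of an integer polynomial over a simplex. For a positive polynomial of degree $m$ in $k$ variables with coefficients of $\tau$ bits, lower bounds on the minimum were obtained by Basu, Leroy and Roy \cite{BLR}, Jeronimo and Perrucci \cite{JP}, and Emiris, Mourrain and Tsigaridas \cite{EMT}. They are doubly exponential in $k$. In the bound of \cite{EMT}, the coefficient of $\tau$ in the exponent is $(k+1)m(m-1)^{k-1}$, so we say that it has {\em base} $m-1$. Minima of either sign were bounded by Jeronimo, Perrucci and Tsigaridas \cite{JPT}.

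In the other direction, the best example on a simplex that we know of is that of Jeronimo and Perrucci \cite[Example 10]{JP}. For even $\tau$ and even $m\ge4$, the polynomial
\begin{equation}\label{eq:JP}
(2^{\tau/2}X_1-1)^2+(X_2-X_1^{m/2})^2+\cdots+(X_k-X_{k-1}^{m/2})^2+X_k^m
\end{equation}
has a positive minimum of at most $2^{-\tau(m/2)^k}$. Its base is $m/2$, which leaves a gap exponential in $k$ between the two exponents. Base $m$ is reached in examples of Canny \cite{C} and of \cite{JPT}, but these are systems of nonlinear equations. Merging the equations into one polynomial by squaring them halves the available degree.

In this paper, we will show that for negative minima, which are the ones that matter in Theorem \ref{th:SQ}, this halving can be almost entirely avoided. Let $\delta(m,n,M)$ be the supremum of the admissible thresholds $\varepsilon$ in (ii), for forms with integer coefficients of modulus at most $M$. Put $h=\lfloor m/2\rfloor$ and $C=\binom{n+m-1}{m-1}$. For $m\ge6$, $n\ge2$ and $M\ge8$, we prove that
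\begin{equation}\label{eq:main}
(CM)^{-n(m-1)^{n-1}}\le\delta(m,n,M)\le M^{-(2h-4)^{n-1}/8}.
\end{equation}
The left inequality is a routine bound of the kind just recalled. The right one is our main result. For fixed $m\ge4$, $M\ge8$ and $n\to\infty$, we also obtain a base larger than $h$, and a base of at least $m-1-\log4-O(m^{-1/3})$. We do not determine the exact base, we do not treat $m=3$, and we do not improve the base of \eqref{eq:JP} for positive minima.

The construction keeps the idea of repeated powering from \cite{C,JP}, but for large $m$ it spends only one square on about $m/2$ variables. The other conditions are imposed by single monomials of degree $m$ or $m-1$, which are nonnegative on the orthant without being squared. These monomials are tied to the square by a multiplicative identity, as in the forms that Reznick \cite{R} derived from the arithmetic-geometric inequality.

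\section{\bf Preliminaries and Basic facts}

Write $\R^n_+$ and $\R^n_{++}$ for the nonnegative and the positive orthant, and $\|\cdot\|_m$ for the $\ell_m$-norm. Logarithms are natural, $m\ge2$, and $h=\lfloor m/2\rfloor$ throughout. Monomials have coefficient $1$.

A {\em principal sub-tensor} of $\A$ is obtained by restricting all indices to one nonempty subset of $\{1,\dots,n\}$. A real number $\lambda$ is an {\em $H^{++}$-eigenvalue} of a tensor $\B$ if $\B v^{m-1}=\lambda v^{[m-1]}$ for some $v>0$, where $v^{[m-1]}=(v_i^{m-1})_i$. It is a {\em $Z^{++}$-eigenvalue} if $\B v^{m-1}=\lambda v$ for some $v>0$ with $\|v\|_2=1$. With all minima taken over $x\in\R^n_+\setminus\{0\}$, set
$$\lambda_H(\A)=\min\frac{\A x^m}{\|x\|_m^m},\qquad
\lambda_Z(\A)=\min\frac{\A x^m}{\|x\|_2^m},\qquad
\lambda_S(\A)=\min\frac{\A x^m}{\|x\|_1^m}.$$
The last number is the minimum of $\A x^m$ over the standard simplex.

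\begin{prop}\label{pr:min}
Let $\A$ be a symmetric tensor of order $m$ and dimension $n$.
\begin{itemize}
\item[(i)] Among all principal sub-tensors of $\A$, the least $H^{++}$-eigenvalue is $\lambda_H(\A)$, and the least $Z^{++}$-eigenvalue is $\lambda_Z(\A)$.
\item[(ii)] If $\A$ is not copositive, then
$$\lambda_H(\A)\le\lambda_Z(\A)\le\lambda_S(\A)\le n^{1-m}\lambda_H(\A)<0.$$
\end{itemize}
\end{prop}

\begin{proof}
(i) This is the argument of \cite{SQ}. Padding an eigenvector with zeros shows that its eigenvalue is a value of the corresponding quotient. Conversely, a minimizer restricted to its support is a critical point of the quotient in an open orthant. The vanishing of the gradient there is the eigenvalue equation, after normalization.

(ii) Use $\|x\|_m^m\le\|x\|_2^m\le\|x\|_1^m\le n^{m-1}\|x\|_m^m$.
\end{proof}

For a positive integer $M$, we say that $\A$ has {\em height at most $M$} if all coefficients of the form $\A x^m$ are integers of modulus at most $M$. Let $\delta(m,n,M)$ be the least value of $|\lambda_H(\A)|$ over the finitely many non-copositive symmetric tensors of order $m$, dimension $n$ and height at most $M$. By Proposition \ref{pr:min}, Theorem \ref{th:SQ}(ii) may be stated for these parameters with $\lambda<-\varepsilon$, where $\varepsilon\ge0$, if and only if $\varepsilon<\delta(m,n,M)$.

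We need the following facts on resultants \cite[Chapter 3, Theorems 2.3 and 3.1]{CLO}. The resultant of $k$ forms of degree $r$ in $k$ variables is an integer polynomial in their coefficients, homogeneous of degree $kr^{k-1}$. It equals $1$ at $(x_1^r,\dots,x_k^r)$, and it vanishes exactly when the forms have a common nonzero complex root. The next proof applies these facts to the characteristic polynomial of Qi \cite{Q05}.

\begin{prop}\label{pr:low}
Let $C=\binom{n+m-1}{m-1}$ and $D=n(m-1)^{n-1}$. Then $\delta(m,n,M)\ge(CM)^{-D}$.
\end{prop}

\begin{proof}
Let $\A$ be non-copositive of height at most $M$. Let $g$ be the form of a principal sub-tensor, of dimension $k$, that has the $H^{++}$-eigenvalue $\lambda=\lambda_H(\A)<0$. The polynomial
$$\chi(\mu)=\operatorname{Res}\big(\mu x^{[m-1]}-\nabla g(x)\big)$$
is monic, has integer coefficients and degree at most $D$, and vanishes at $m\lambda$. The moduli of the coefficients of $\partial_ig$ add up to at most
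\begin{equation}\label{eq:grad}
M\sum_{|\alpha|=m}\alpha_i=M\,\frac mk\binom{k+m-1}{m}=M\binom{k+m-1}{m-1}\le CM.
\end{equation}
Suppose that $\nabla g(x)=\mu x^{[m-1]}$ with $x\in\mathbb{C}^k\setminus\{0\}$. A coordinate of $x$ of largest modulus then shows that $|\mu|\le CM$. The product of the nonzero roots of $\chi$ is a nonzero integer, so $m|\lambda|\ge(CM)^{1-D}$. Since $C\ge m$, the claim follows.
\end{proof}

\section{\bf Non-copositive Tensors built from Monomials}

In this section $m\ge4$. A {\em block of size $s$ and gain $R\ge1$} consists of
\begin{itemize}
\item an {\em input} variable $p$ and {\em own} variables $v=(v_1,\dots,v_s)$, one of which is called the {\em output} $z$;
\item a monomial $P$ in $v$, of degree at most $h$, in which every $v_i$ occurs;
\item {\em side monomials} $N_1,\dots,N_{s-1}$ in $(p,v)$, of degree at most $m$.
\end{itemize}
These data must satisfy two conditions.
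\begin{itemize}
\item[(B1)] For each $p>0$, the map $v\mapsto(P,N_1,\dots,N_{s-1})$ sends $\R^s_{++}$ onto $\R^s_{++}$.
\item[(B2)] If $p\ge1$, $v>0$, $P\ge p^h$ and all $N_i\le1$, then $z\ge p^R$.
\end{itemize}
The block is {\em free} if $p$ occurs in no side monomial. By (B1), the side monomials are distinct, and each contains an own variable.

The {\em trivial block} has $s=1$ and $P=z$. It is free and has gain $h$. A sequence of trivial blocks plays the role of the chain of squares in \eqref{eq:JP}.

\begin{thm}\label{th:chain}
Let $m\ge4$, $n\ge2$ and $M\ge8$. Take $\ell$ blocks of total size $n-1$, the first of them free, and let $\Pi=R_1\cdots R_\ell$ be the product of their gains. Then there is a non-copositive symmetric tensor $\A$ of order $m$, dimension $n$ and height at most $M$ such that all its proper principal sub-tensors are copositive and
$$-M^{-\Pi/2}\le\lambda_H(\A)<0.$$
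\end{thm}

\begin{proof}
Let $t$ be the largest integer with $t(t+2)\le M$. Then $t\ge2$ and $M\le t^2+4t+2\le t^4$. Give the blocks disjoint sets of own variables, and let $v\in\R^{n-1}$ collect them all. Denote the data of the $i$th block by $P_i$ and $z_i$, and take $z_{i-1}$ as its input for $i\ge2$. Define
\begin{equation}\label{eq:F}
F(v)=(P_1-t-1)^2+\sum_{i=2}^\ell(P_i-2z_{i-1}^h)^2+\sum N-1,
\end{equation}
where $N$ runs over the side monomials of all blocks. Since $\deg F\le m$, we may define $\A$ by $\A x^m=x_0^mF(v/x_0)$ for $x=(x_0,v)$.

We first check the height. The constant term of $F$ is $t(t+2)$. Group the other monomials by the last block of which they contain an own variable. The group of block $i$ receives the terms $P_i^2$, the side monomials of that block, $4z_i^{2h}$ if $i<\ell$, and one negative term. The negative term is $-2(t+1)P_1$ or $-4P_iz_{i-1}^h$. So every non-constant coefficient lies between $-2(t+1)$ and $6$, and the height is at most $t(t+2)\le M$.

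Next, apply (B1) to one block after another. This gives a point $v>0$ at which $P_1=t+1$, $P_i=2z_{i-1}^h$ for $i\ge2$, and every side monomial equals $1/n$. There are fewer than $n$ side monomials, so $F(v)<0$. Thus $\A$ is not copositive.

Now let $v\ge0$ be any point with $F(v)<0$. The squares and the side monomials in \eqref{eq:F} are nonnegative, so each of them is less than $1$. Put $z_0=t^{1/h}>1$. Since the first block is free, we may regard $z_0$ as its input. We have $P_1>t=z_0^h$. If $i\ge2$ and $z_{i-1}\ge1$, then
$$P_i>2z_{i-1}^h-1\ge z_{i-1}^h.$$
In either case $P_i>0$ forces all own variables of block $i$ to be positive, and (B2) gives $z_i\ge z_{i-1}^{R_i}\ge1$. By induction,
\begin{equation}\label{eq:T}
v>0\quad\mbox{and}\quad z_\ell\ge T:=t^{\Pi/h}.
\end{equation}

Finally, $F\ge-1$ on $\R^{n-1}_+$, so by continuity $\A x^m\ge-x_0^m$ on $\R^n_+$. Suppose that $x\ge0$ and $\A x^m<0$. Then $x_0>0$, and \eqref{eq:T} applies to $v/x_0$. Hence $x>0$, which shows that the proper principal sub-tensors are copositive. Moreover $\|x\|_m\ge Tx_0$, and so
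$$\A x^m\ge-x_0^m\ge-T^{-m}\|x\|_m^m.$$
Since $T^m\ge t^{2\Pi}\ge M^{\Pi/2}$, the theorem follows.
\end{proof}

It remains to find blocks with a large gain per variable. The first one already does better than two trivial blocks.

\begin{prop}\label{pr:two}
For $m\ge4$ there is a block of size $2$ and gain $Q=h+(h-1)(m-1)$, and $Q>h^2$.
\end{prop}

\begin{proof}
Take own variables $y,z$, and put $P=y^{h-1}z$ and $N_1=p^{m-1}y$. Condition (B1) is clear. Under the hypotheses of (B2) we have $y\le p^{1-m}$, and hence $z\ge p^hy^{1-h}\ge p^Q$. Also $Q-h^2=(h-1)(m-1-h)>0$.
\end{proof}

The next block is the heart of the construction. When its side monomials equal $1$, the logarithms of its variables alternate in sign and grow by factors of about $m$. The exponents are chosen so that these logarithms cancel almost completely in $\log P$.

\begin{prop}\label{pr:long}
Let $j\ge2$ and $k\ge0$ be integers with $k+j+1\le h$. Write $m=jd+c$ with $0\le c<j$, and put
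$$a=m-1-j(c+1),\qquad b=c(j-1)+j,\qquad e=(j-1)d-1,$$
$$K=ae-(c+1)b.$$
Assume that $K\ge j$, and that $k$ is even or $j=2$. Then there is a free block of size $k+3$ and gain $hK(m-1)^k$.
\end{prop}

\begin{proof}
Put $r=m-1$. Since $d\ge1$, we have $e\ge0$, and then $K>0$ gives $a>0$. Direct substitution shows that
$$a+b+c=m-1,\qquad (c+1)+e+d=m,$$
$$b+je=(j-1)m,\qquad bd-ce=m.$$
With $K'=ad-c(c+1)$, it also shows that $K=(j-1)K'-r$.

Take own variables $u_1,\dots,u_{k+1},w,q$, and write $y=u_{k+1}$. Let
$$P=u_1\cdots u_{k+1}\,w^{j-1}q,$$
and take the $k+2$ side monomials
$$N_i=u_i^{\,r}u_{i+1}\quad(1\le i\le k),\qquad U=y^aw^bq^c,\qquad V=y^{c+1}w^eq^d.$$
The degree of $P$ is $k+j+1\le h$, and the side monomials have degree at most $m$. We have $u_1N_1\cdots N_k=(u_1\cdots u_k)^my$ and $yUV^j=(yw^{j-1}q)^m$. Therefore
\begin{equation}\label{eq:id1}
u_1N_1\cdots N_k\,UV^j=P^m.
\end{equation}
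From $bd-ce=m$ we also obtain
\begin{equation}\label{eq:id2}
q^m=y^KU^{-e}V^b,\qquad w^m=y^{-K'}U^dV^{-c}.
\end{equation}

On the positive orthant, the values of $P,N_1,\dots,N_k,U,V$ determine $u_1$ by \eqref{eq:id1}, then $u_2,\dots,u_{k+1}$ in turn, and then $q$ and $w$ by \eqref{eq:id2}. In logarithmic coordinates, the map in (B1) is thus an injective linear map of $\R^{k+3}$ to itself. So it is onto, which proves (B1).

Assume the hypotheses of (B2). Then the numbers
$$\xi=\log P,\qquad \nu_i=-\log N_i,\qquad \sigma=-\log U,\qquad \rho=-\log V$$
are nonnegative, and $\xi\ge h\log p$. By \eqref{eq:id1},
$$\log u_1=m\xi+\sum_{i=1}^k\nu_i+\sigma+j\rho.$$
Solving the recursion $\log u_{i+1}=-r\log u_i-\nu_i$, we find
\begin{equation}\label{eq:y}
(-1)^k\log y=r^k\log u_1-\sum_{i=1}^k(-1)^ir^{k-i}\nu_i\ \ge\ r^k(m\xi+\sigma+j\rho).
\end{equation}

If $k$ is even, take $z=q$. Since $b\le j^2\le jK$, \eqref{eq:id2} and \eqref{eq:y} give
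$$m\log q=K\log y+e\sigma-b\rho\ge mKr^k\xi+(jKr^k-b)\rho\ge mKr^k\xi.$$
If $k$ is odd, then $j=2$, and we take $z=w$. Here $K'=K+r\ge d$, so
\begin{equation}\label{eq:w}
m\log w=-K'\log y-d\sigma+c\rho\ge mK'r^k\xi+(K'r^k-d)\sigma\ge mK'r^k\xi.
\end{equation}
In both cases $\log z\ge Kr^k\xi\ge hKr^k\log p$, which is (B2).
\end{proof}

\section{\bf Negative Eigenvalues of Principal Sub-tensors}

We now prove the right inequality in \eqref{eq:main}. Note that $2h-4$ equals $m-4$ for even $m$, and $m-5$ for odd $m$.

\begin{thm}\label{th:main}
Let $m\ge6$, $n\ge2$ and $M\ge8$, and put $\varepsilon=M^{-(2h-4)^{n-1}/8}$. There is a symmetric tensor $\A$ of order $m$, dimension $n$ and height at most $M$ with the following properties:
\begin{itemize}
\item[(i)] $\A$ is not copositive, but all its proper principal sub-tensors are;
\item[(ii)] no principal sub-tensor of $\A$ has an $H^{++}$-eigenvalue or a $Z^{++}$-eigenvalue below $-\varepsilon$;
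\item[(iii)] the minimum of $\A x^m$ over the standard simplex lies in $[-\varepsilon,0)$.
\end{itemize}
In particular, $\delta(m,n,M)\le\varepsilon$.
\end{thm}

\begin{proof}
By Theorem \ref{th:chain} and Proposition \ref{pr:min}, it suffices to find free blocks of total size $n-1$ with $\Pi\ge\frac14(2h-4)^{n-1}$.

A block for the order $2h$ is also a block for the order $m$. We apply Proposition \ref{pr:long} to the order $2h$ with $j=2$. Put $g=h-2\ge1$. Then $c=0$, $a=2h-3$, $b=2$, $e=h-1$, and
$$K=2g^2+3g-1\ge4,\qquad hK=2g^3+7g^2+5g-2.$$
For each $s$ with $3\le s\le h$, we obtain a free block of size $s$ and gain
$$R(s)=hK(2g+3)^{s-3}\ge\tfrac14(2g)^s.$$
For $s=1$ or $2$, we use $s$ trivial blocks instead. The product of their gains is $h^s\ge\frac14(2g)^s$.

We claim that $R(h)\ge(2g)^h$. For $g=1$ this reads $12\ge8$. For $g\ge2$, we have
$$hK\ge2g^3+6g^2+\tfrac92g=2g^3\Big(1+\frac3{2g}\Big)^2,$$
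and therefore
$$\frac{R(h)}{(2g)^h}=\frac{hK}{8g^3}\Big(1+\frac3{2g}\Big)^{g-1}\ge\frac14\Big(1+\frac3{2g}\Big)^{g+1}.$$
The inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$ gives
$$(g+1)\log\Big(1+\frac3{2g}\Big)\ge\frac{6(g+1)}{4g+3}>\frac32>\log4,$$
which proves the claim.

Now take $\lfloor(n-1)/h\rfloor$ blocks of size $h$. If fewer than $n-1$ variables have been used, cover the remaining $s<h$ as above. Then $\Pi\ge\frac14(2g)^{n-1}$, as required.
\end{proof}

The exponents $n(m-1)^{n-1}$ and $(2h-4)^{n-1}/8$ in \eqref{eq:main} differ by a factor of at most $8n\exp(4n/(m-5))$. This factor is $O(n)$ when $n=O(m)$. With trivial blocks alone, it would be exponential in $n$.

For fixed order and growing dimension, we can come still closer to the base $m-1$.

\begin{thm}\label{th:base}
Fix $m\ge4$ and $M\ge8$. Let $\underline\beta$ and $\overline\beta$ be the lower and upper limits of
$$\Big(\log\frac1{\delta(m,n,M)}\Big)^{1/n}\quad\mbox{as }n\to\infty.$$
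Then $\overline\beta\le m-1$ and
$$\underline\beta\ge\max\Big\{\sqrt{h+(h-1)(m-1)},\ 2h-4\Big\}>h.$$
Moreover, there is an absolute constant $c_0$ such that
$$\underline\beta\ge m-1-\log4-c_0m^{-1/3}.$$
In particular, $m-3<\underline\beta\le\overline\beta\le m-1$ for all sufficiently large $m$.
\end{thm}

\begin{proof}
The bound on $\overline\beta$ follows from Proposition \ref{pr:low}, because $\log C=O(\log n)$ for fixed $m$.

Suppose that there is a block of size $s$ and gain $R$. Begin with a trivial block, add $\lfloor(n-2)/s\rfloor$ copies of the given block, and fill up with trivial blocks. Theorem \ref{th:chain} then yields $\underline\beta\ge R^{1/s}$. Proposition \ref{pr:two} thus gives the first term of the maximum. Theorem \ref{th:main} gives the second, which is zero for $m=4,5$.

For the last bound we may assume that $m$ is large, by increasing $c_0$. Take $j=\lfloor m^{1/3}\rfloor$, and let $k$ be the largest even integer with $k+j+1\le h$. In Proposition \ref{pr:long} we then have
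$$a=m-O(m^{2/3}),\qquad e=m-c-1-d=m-O(m^{2/3}),\qquad (c+1)b=O(m).$$
So $K=m^2(1+O(m^{-1/3}))\ge j$. The resulting block has size $s=k+3=m/2+O(m^{1/3})$ and gain
$$R=hK(m-1)^{s-3}=\tfrac12(m-1)^s\big(1+O(m^{-1/3})\big).$$
Hence
$$R^{1/s}=(m-1)\exp\Big(-\frac{\log2+O(m^{-1/3})}s\Big)=m-1-2\log2+O(m^{-1/3}).$$
Finally, $1+\log4<3$.
\end{proof}

By Proposition \ref{pr:min}(ii), replacing $\lambda_H$ with $\lambda_Z$ or $\lambda_S$ in the definition of $\delta$ changes it by a factor of at most $n^{m-1}$. This gives the following.

\begin{cor}
Theorem \ref{th:base} remains true when $\delta$ is defined by means of $Z^{++}$-eigenvalues, or by means of negative minima over the standard simplex.
\end{cor}

A non-copositive integer matrix has a witness $x$ of polynomial bit size; see Vilkas \cite{V}. For tensors of order at least six, the worst-case bit size is exponential in $n$, with the same bases as in \eqref{eq:main}.

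\begin{cor}
Let $m\ge6$, $n\ge2$ and $M\ge8$, and consider non-copositive symmetric tensors of order $m$, dimension $n$ and height at most $M$. Call a nonnegative integer vector $x$ a witness if $\A x^m<0$.
\begin{itemize}
\item[(i)] For one such tensor, every witness has $\|x\|_m\ge M^{(2h-4)^{n-1}/(8m)}$.
\item[(ii)] Every such tensor has a witness with entries at most $L=2n(CM)^{D+1}$, where $C$ and $D$ are as in Proposition \ref{pr:low}.
\end{itemize}
\end{cor}

\begin{proof}
(i) Take $\A$ and $\varepsilon$ from Theorem \ref{th:main}. A witness satisfies $-\varepsilon\|x\|_m^m\le\A x^m\le-1$.

(ii) Choose $y\ge0$ with $\|y\|_m=1$ and $\A y^m\le-(CM)^{-D}$, and put $x_i=\lfloor Ly_i\rfloor$. By \eqref{eq:grad}, the partial derivatives of the form are bounded by $CM$ on $[0,1]^n$. Hence $\A(x/L)^m\le-(CM)^{-D}+nCM/L<0$.
\end{proof}

We close with two explicit tensors of height $8$, both obtained with $t=2$.

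\begin{ex}
Let $m=4$ and $n=2\ell+2$. One trivial block followed by $\ell$ blocks from Proposition \ref{pr:two} gives
$$F=(z_0-3)^2+\sum_{i=1}^\ell\Big((y_iz_i-2z_{i-1}^2)^2+y_iz_{i-1}^3\Big)-1.$$
The homogenization of $F$ defines a non-copositive tensor with $\lambda_H\ge-2^{-4\cdot5^\ell}$. Trivial blocks alone give the bound $-2^{-4\cdot4^\ell}$.
\end{ex}

\begin{ex}
Let $m=8$ and $n=5$. Proposition \ref{pr:long} with $j=2$ and $k=1$ gives the form
$$(uywq)^2-6x_0^4\,uywq+8x_0^8+u^7y+x_0y^5w^2+yw^3q^4.$$
It takes negative values on $\R^5_+$. Here $K'(m-1)=140$, so by \eqref{eq:w} it does so only where $w\ge2^{140}x_0$. Its tensor is therefore not copositive, although no principal sub-tensor has an $H^{++}$-eigenvalue or a $Z^{++}$-eigenvalue below $-2^{-1120}$.
\end{ex}

\begin{thebibliography}{99}

\bibitem{BLR} S. Basu, R. Leroy and M.-F. Roy, A bound on the minimum of a real positive polynomial over the standard simplex, arXiv:0902.3304.

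\bibitem{C} J. Canny, {\em The Complexity of Robot Motion Planning}, MIT Press, 1988.

\bibitem{CHQ} H. Chen, Z.-H. Huang and L. Qi, Copositivity detection of tensors: theory and algorithm, J. Optim. Theory Appl. 174 (2017), 746--761.

\bibitem{CLO} D. Cox, J. Little and D. O'Shea, {\em Using Algebraic Geometry}, 2nd ed., Springer, 2005.

\bibitem{EMT} I. Z. Emiris, B. Mourrain and E. P. Tsigaridas, The DMM bound: multivariate (aggregate) separation bounds, Proc. ISSAC 2010; arXiv:1005.5610.

\bibitem{JP} G. Jeronimo and D. Perrucci, On the minimum of a positive polynomial over the standard simplex, J. Symbolic Comput. 45 (2010), 434--442; arXiv:0906.4377.

\bibitem{JPT} G. Jeronimo, D. Perrucci and E. Tsigaridas, On the minimum of a polynomial function on a basic closed semialgebraic set and applications, SIAM J. Optim. 23 (2013), 241--255; arXiv:1112.0544.

\bibitem{K} W. Kaplan, A test for copositive matrices, Linear Algebra Appl. 313 (2000), 203--206.

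\bibitem{L} L.-H. Lim, Singular values and eigenvalues of tensors: a variational approach, Proc. IEEE CAMSAP 2005, 129--132.

\bibitem{NYZ} J. Nie, Z. Yang and X. Zhang, A complete semidefinite algorithm for detecting copositive matrices and tensors, SIAM J. Optim. 28 (2018), 2902--2921.

\bibitem{Q05} L. Qi, Eigenvalues of a real supersymmetric tensor, J. Symbolic Comput. 40 (2005), 1302--1324.

\bibitem{Q13} L. Qi, Symmetric nonnegative tensors and copositive tensors, Linear Algebra Appl. 439 (2013), 228--238.

\bibitem{R} B. Reznick, Forms derived from the arithmetic-geometric inequality, Math. Ann. 283 (1989), 431--464.

\bibitem{SQ} Y. Song and L. Qi, Necessary and sufficient conditions for copositive tensors, Linear Multilinear Algebra 63 (2015), 120--131; arXiv:1302.6084.

\bibitem{V} T. Vilkas, Integer matrices that are not copositive have certificates of less than quadratic complexity, arXiv:1306.3867.

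\end{thebibliography}

\end{document}
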